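# Estimating residual variance on a multivariate grid using distances only

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares method of Tong and Wang estimates the error variance by a weighted average of halved squared differences, in which the weight of a pair of observations depends only on the distance between their covariates. For equally spaced points on a line it attains the efficient mean squared error $\mathrm{var}(\epsilon^2)/n$. We ask whether any estimator of this form can do so on the cubic grid in $d$ dimensions, uniformly over mean functions of Hölder smoothness $\beta$. We allow arbitrary nonrandom weights of either sign, with bandwidth at most a quarter of the side of the grid. With Euclidean distance, the minimax rate is attainable for every $d$ and $\beta$. Efficiency is attainable if and only if $\beta>\max(d/4,\,d/2-4)$, whereas $\beta>d/4$ suffices for unrestricted quadratic estimators. The two conditions agree up to dimension 16 and differ from dimension 17 on. The obstruction lies at the boundary faces of codimension three and comes from Legendre's three-square theorem. It disappears when the squared coordinates are given rationally independent scale factors.

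*Some key words:* Boundary effect; Difference-based estimator; Efficiency; Quadratic forms; Residual variance; Sums of squares; Theta function.

## 1. Introduction

Consider regression on a regular grid,
$$y_x=g(x/N)+\epsilon_x,\qquad x\in\Lambda=\{1,\dots,N\}^d,\qquad n=N^d. \tag{1}$$
The errors are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and finite fourth moment. The mean function belongs to a Hölder ball $\mathcal G_\beta$ on $\mathbb R^d$. That is, its derivatives of order less than $\beta$ are bounded by a fixed $K>0$, and those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$.

The usual estimators of $\sigma^2$ are quadratic forms
$$\hat\sigma^2=\mathbf y^T\mathbf D\mathbf y/\mathrm{tr}(\mathbf D). \tag{2}$$
There are two standards for judging them. The first is the minimax rate for the mean squared error (MSE),
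$$n^{-1}+n^{-4\beta/d}, \tag{3}$$
found by Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). The second is to do as well as if the errors were observed. We call an estimator *efficient* if, for every error distribution as above,
$$\sup_{g\in\mathcal G_\beta}\bigl|\,n\,\mathrm{MSE}(\hat\sigma^2)-\mathrm{var}(\epsilon^2)\bigr|\to0 . \tag{4}$$

For $d=1$, the fixed-order difference estimators of Rice (1984) and Hall, Kay and Titterington (1990) are not efficient (Dette, Munk and Wagner 1998). Tong and Wang (2005) obtained efficiency for twice differentiable $g$ by regressing halved squared differences on squared distances and taking the intercept. Müller and Stadtmüller (1999) had used a related regression for functions with jumps. Tong, Ma and Wang (2013) proved asymptotic normality, and Dai, Tong and Zhu (2017) combined the regression with higher order differences.

For $d>1$, Munk, Bissantz, Wagner and Freitag (2005) showed that bias becomes the main difficulty as the dimension grows. Their difference schemes, and those of Cai et al. (2009), use the directions of the lags. The recent work of Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) concerns rates under random designs.

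The multivariate proposal of Tong and Wang (2005) is distinctive because it uses no directions. Each pair enters only through its distance. They did not analyse it theoretically, and we know of no earlier study of what this restriction costs. We therefore ask whether *any* weighting of pairs by distance can attain (3) or (4).

For Euclidean distance and bandwidths up to $N/4$ we answer both questions completely. The rate (3) is always attainable, and (4) is attainable exactly when
$$\beta>\max(d/4,\ d/2-4). \tag{5}$$
The attainable range is larger than that of polynomial regression on distance, which requires $\beta>d/2-2$ under the usual bandwidth conditions.

Section 2 describes the estimators and states the main results. Section 3 compares them with more familiar weights, Section 4 treats other norms, and Section 5 concludes. The proofs are in the appendices.

## 2. Main results

### 2·1. *Motivation*

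Given weights $a(h)=a(-h)$ for $h\in\mathbb Z^d\setminus\{0\}$, define
$$\hat\sigma^2_a=\frac{\sum_{x\ne x'}a(x-x')(y_x-y_{x'})^2}{2\sum_{x\ne x'}a(x-x')}, \tag{6}$$
where the denominator is assumed nonzero. Put $a(0)=-\sum_{h\ne0}a(h)$. Then (6) has the form (2), with
$$(\mathbf Df)(x)=\sum_{x'\in\Lambda}a(x'-x)\{f(x')-f(x)\}.$$
Away from the boundary, $\mathbf D$ is convolution with $a$. The bias is $\mathbf g^T\mathbf D\mathbf g/\mathrm{tr}(\mathbf D)$, where $\mathbf g=(g(x/N))_{x\in\Lambda}$. We write $B(a)$ for its largest absolute value over $\mathcal G_\beta$.

We call $a$ a system of *distance weights* if $a(h)=a_{|h|^2}$ for some sequence $a_0,a_1,\dots$, and $a(h)=0$ for $|h|>m$. Here $|h|$ is the Euclidean norm, and the bandwidth $m$ is an integer with $1\le m\le N/4$. The weights may depend on $N$, $d$ and $\beta$, but not on the responses. The intercept of any linear regression of halved squared differences on functions of distance, over pairs within distance $m$, has this form.

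The straight line fit of Tong and Wang (2005) already fails in moderate dimensions. Take $g(t)=t_1^2$. Over the pairs at lag $h$, the mean halved squared difference has expectation
$$\sigma^2+2\frac{h_1^2}{N^2}\Bigl(c_N-\frac{|h_1|}{6N}+\frac{h_1^2}{12N^2}\Bigr),$$
where $c_N$ does not depend on $h$. By symmetry, the term in $h_1^2$ contributes nothing to the intercept. Suppose that $m\to\infty$ and $m/N\to0$. The intercept fitted to $|h_1|^3$ is then asymptotic to a negative multiple of $m^3$, because $u^{3/2}$ is strictly convex and vanishes at zero. The bias is therefore of exact order $(m/N)^3$, which is much larger than $n^{-1/2}$ when $d\ge6$.

This cubic term is a boundary effect. For polynomial $g$ such terms can be removed by adding regressors. The real difficulty is the interaction between the gradient of $g$ and its rough part near the boundary. At a face of codimension $j$ this interaction has order $N^{-\beta-1-j}$, unless the weights satisfy a condition at every squared distance that is a sum of $j$ squares.

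### 2·2. *Methodology*

We use two systems of distance weights.

The first is explicit. Let $\varphi$ be a real radial function on $\mathbb R^d$ with $\varphi(0)=1$, whose Fourier transform is smooth and supported in the unit ball. Set
$$a(h)=(-1)^{|h|^2}\varphi(h),\qquad 0<|h|\le m. \tag{7}$$
Since $|h|^2\equiv h_1+\dots+h_d\pmod 2$, the sign is both a function of distance and a checkerboard pattern. The weights therefore act as a high-pass filter in every coordinate separately.

The second solves a least squares problem. Let $\delta$ be the unit mass at the origin. Among distance weights of bandwidth $m$, minimize
$$\|a-\delta\|^2=\sum_{h\in\mathbb Z^d}\{a(h)-\delta(h)\}^2$$
subject to the moment conditions
$$\sum_h a(h)\prod_{i=1}^d|h_i|^{s_i}=0\qquad(s_i\in\mathbb N_0,\ s_1+\dots+s_d\le L), \tag{8}$$
where $0^0=1$. When $d\ge5$, impose also the boundary conditions
$$\sum_{v\in\mathbb Z^{d-2}}a_{k+|v|^2}=0\qquad(k\ge0,\ k\not\equiv3 \bmod 4). \tag{9}$$
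No sum of two squares is congruent to 3 modulo 4. Hence (9) removes the interaction at faces of codimension one and two, while leaving one residue class free.

### 2·3. *Asymptotic results*

Throughout, $d\ge1$ and $\beta>0$ are fixed and $N\to\infty$.

**Theorem 1.** *Let $m=\lfloor N^\eta\rfloor$ for any fixed $0<\eta<1$. The weights (7) satisfy*
$$\sup_{g\in\mathcal G_\beta}\mathrm{MSE}(\hat\sigma_a^2)=O(n^{-1}+n^{-4\beta/d}).$$

These weights do not depend on $\beta$, so the rate is attained adaptively.

**Theorem 2.** *For model (1) and distance weights with $m\le N/4$, the following hold.*

*(a) Suppose that $\beta>\max(d/4,\,d/2-4)$. There is an $L=L(\beta,d)$ such that the least squares weights of Section 2·2 give an efficient estimator, provided $m\to\infty$ sufficiently slowly.*

*(b) Suppose that $\beta\le\max(d/4,\,d/2-4)$ and the errors are normal. Then*
$$\liminf_{N\to\infty}\ \inf_a\ \sup_{g\in\mathcal G_\beta}\ n\,\mathrm{MSE}(\hat\sigma^2_a)>\mathrm{var}(\epsilon^2),$$
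*where the infimum is over all distance weights.*

Thus, when $d\ge17$ and $d/4<\beta\le d/2-4$, distance weights attain the parametric rate but cannot attain the efficient constant. Theorem 4(a) below shows that other quadratic estimators are efficient in this range.

Here is an outline of the reason for the number 4. Let $\theta(z)=\sum_{v\in\mathbb Z}z^{v^2}$. The boundary conditions at codimension $j$ say that the weights annihilate $\theta^{d-j}F$ for every power series $F$ whose exponents are sums of $j$ squares. They prevent $a$ from approaching $\delta$ if such a product has a nonzero constant term and lies in a certain weighted Bergman space. For $j=2$, integrability fails by a logarithm. For $j=3$ there is room to construct such a product. The first interaction that cannot be removed at a negligible cost in variance thus has order $N^{-\beta-4}$, and this must be compared with $n^{-1/2}=N^{-d/2}$.

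## 3. Comparisons with other estimators

Both constructions use a growing bandwidth, and both exploit the arithmetic of $|h|^2$. The next result shows that these features are needed.

Call a sequence of distance weights *flat* if $m\to\infty$ and $\max_{h\ne0}|a(h)|=O(m^{-d}|a(0)|)$. Polynomial regression on distance, of any fixed degree, gives flat weights when $m\to\infty$ and $m/N\to0$. Indeed, its weights are proportional to a polynomial in $|h|/m$ whose coefficients converge to those of the corresponding problem on the unit ball.

**Theorem 3.** *There is a constant $c>0$ such that, for all large $N$,*

*(a) a given sequence of flat weights has $B(a)\ge cN^{-\beta-2}$;*

*(b) for $d\ge4$ and fixed $m$, all distance weights of bandwidth $m$ have $B(a)\ge cN^{-\beta-5}$.*

By (a), polynomial regression on distance cannot be efficient when $\beta\le d/2-2$. Theorem 2 therefore improves on it in every dimension $d\ge9$. By (b), a bounded bandwidth cannot attain the minimax rate when $5<\beta<d/2-5$, so the growth of $m$ in Theorem 1 is necessary in that range.

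## 4. Extension to other norms

Tong and Wang (2005) allow any norm, and in their application they introduce a scale parameter between coordinates. The threshold (5) is sensitive to this choice.

**Theorem 4.** *Consider estimators (6) whose weights depend only on $\|h\|$.*

*(a) Let $\|h\|^2=\sum_i\gamma_ih_i^2$, where $\gamma_1,\dots,\gamma_d>0$ are linearly independent over the rationals. Efficient weights exist if and only if $\beta>d/4$.*

*(b) Let $\|h\|=\sum_i|h_i|$, and let the weights vanish for $\|h\|>N/4$. No efficient weights exist when $\beta\le d/2-2$.*

An arbitrarily small generic change of scale thus removes the obstruction in Theorem 2. For $d\ge9$, the Euclidean norm permits efficiency at smoothness levels where the city-block norm does not.

## 5. Conclusion

On a cubic grid, weighting pairs by Euclidean distance costs nothing in rate. With bandwidth at most $N/4$, it permits efficiency exactly under condition (5). The difference from the unrestricted condition $\beta>d/4$ is caused by the boundary together with the ties among lattice distances.

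These results are asymptotic. The proof of Theorem 2(a) gives no rate for the convergence in (4), and we make no claim about finite samples. The lower bounds do not cover nonlinear functions of the empirical variogram, or lags longer than $N/4$. The size of the efficiency loss in Theorem 2(b) also remains to be found.

## Appendix 1

### Proof of Theorem 1

Positive constants $c,C$ may change from line to line and never depend on $N$ or $g$. We write $\|\cdot\|_F$ for the Frobenius norm. If $\mathbf D$ is scaled so that $\mathrm{tr}(\mathbf D)=n$, then
$$\hat\sigma^2-\sigma^2=\frac1n\sum_x(\epsilon_x^2-\sigma^2)+\frac1n\boldsymbol\epsilon^T(\mathbf D-\mathbf I)\boldsymbol\epsilon+\frac2n\mathbf g^T\mathbf D\boldsymbol\epsilon+\frac1n\mathbf g^T\mathbf D\mathbf g. \tag{10}$$
The second and third terms have mean zero. Their variances are at most $C\|\mathbf D-\mathbf I\|_F^2/n^2$ and $4\sigma^2\|\mathbf D\mathbf g\|^2/n^2$.

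Let $\ell=\lceil\beta\rceil$.

**Lemma 1.** *Suppose that $a$ does not depend on $N$, and that its Fourier series is $\hat b(\omega)\prod_j|1-e^{\mathrm i\omega_j}|^{2\ell}$ with $b$ summable. Then, uniformly over $\mathcal G_\beta$,*
$$\mathbf g^T\mathbf D\mathbf g=O(N^{d-2\beta}+1),\qquad \mathrm{tr}(\mathbf D)=na(0)+O(1).$$

*Proof.* Let $T$ be convolution with $a$ on $\mathbb Z^d$. Extend $\mathbf g$ by zero, and let $\mathbf 1$ be the indicator of $\Lambda$. Then
$$\mathbf g^T\mathbf D\mathbf g=\mathbf g^TT\mathbf g-\sum_x\mathbf g_x^2(T\mathbf 1)(x),\qquad \mathrm{tr}(\mathbf D)=na(0)-\mathbf 1^TT\mathbf 1 .$$
Write $\nabla=\prod_j\nabla_j^\ell$, where $\nabla_j$ is the forward difference in coordinate $j$. Then $T=\nabla^*T_b\nabla$, where $T_b$ is convolution with $b$.

At all but $O(1)$ points, the stencil of $\nabla$ avoids crossing the boundary in at least one coordinate. Differencing first in that coordinate gives $\nabla\mathbf g=O(N^{-\beta})$ and $\nabla\mathbf 1=0$ there. Hence $\|\nabla\mathbf g\|^2=O(N^{d-2\beta}+1)$ and $\|T\mathbf 1\|_1=O(1)$. Both claims follow. ∎

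Now consider (7) without truncation. By Poisson summation, its Fourier series is smooth and supported within distance one of $(\pi,\dots,\pi)$ modulo $2\pi$. It therefore vanishes near every hyperplane $\omega_j=0$, and Lemma 1 applies with $a(0)=1$.

Since $\varphi$ decays faster than any power, truncation at $m=\lfloor N^\eta\rfloor$ changes $\mathbf g^T\mathbf D\mathbf g$ and $\mathrm{tr}(\mathbf D)$ by $O(1)$. The bias is thus $O(N^{-2\beta}+N^{-d})$. Summability of $a$ gives $\|\mathbf D\|_F^2+\|\mathbf D\mathbf g\|^2=O(n)$, and (10) completes the proof. ∎

## Appendix 2

### Proof of Theorem 2

#### 1. *Preliminaries*

Suppose that $a$ is fixed and finitely supported, with $a(0)\ne0$. Then $\mathrm{tr}(\mathbf D)\sim na(0)$. After scaling to trace $n$,
$$\|\mathbf D-\mathbf I\|_F^2/n\to\|a/a(0)-\delta\|^2,\qquad \sup_g\|\mathbf D\mathbf g\|^2/n\to0 .$$
By (10) and a diagonal argument, we obtain the following criterion.

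**(E)** *Let $a^{(1)},a^{(2)},\dots$ be finitely supported weights with $\|a^{(\nu)}-\delta\|\to0$. Suppose that each satisfies $\sup_g|\mathbf g^T\mathbf D\mathbf g|=o(N^{d/2})$. Then using $a^{(\nu)}$, with $\nu\to\infty$ sufficiently slowly, gives an efficient estimator.*

For a power series $G=\sum G_kz^k$, write $\langle a,G\rangle=\sum_ka_kG_k$. Put $\psi_s(z)=\sum_{v\in\mathbb Z}|v|^sz^{v^2}$, so that $\psi_0=\theta$. Let $W$ be the span of the products $\psi_{s_1}\cdots\psi_{s_d}$ with $\sum s_i\le L$. Condition (8) says that $a$ annihilates $W$. Condition (9) says that it annihilates $z^k\theta^{d-2}$ for $k\not\equiv3\pmod4$.

Let $r_j(k)$ be the number of $u\in\mathbb Z^j$ with $|u|^2=k$. We use three classical facts (Grosswald 1985):

- $r_3(k)>0$ unless $k$ has the form $4^s(8t+7)$;
- $r_4(k)>0$ for all $k\ge0$;
- $r_d(k)\asymp(1+k)^{d/2-1}$ for $d\ge5$.

Write $z=e^{\pi\mathrm i\tau}$ and $\rho=\mathrm{Im}\,\tau>0$. Let $\iint$ denote the area integral over $0<\mathrm{Re}\,\tau<2$, $0<\rho<1/2$. Parseval's identity and the third fact give, for $d\ge5$ and $G$ holomorphic in the unit disc,
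$$\sum_k\frac{|G_k|^2}{r_d(k)}\asymp\iint|G(z)|^2\rho^{d/2-2}. \tag{11}$$
The study of radial functions on $\mathbb Z^d$ through $\theta$ near rational points goes back to Hardy and Littlewood; see Magyar, Stein and Wainger (2002) for its use with convolution operators.

Jacobi's functions are
$$\theta_3(\tau)=\theta(z),\qquad\theta_4(\tau)=\theta(-z),\qquad\theta_2(\tau)=\sum_ve^{\pi\mathrm i\tau(v+1/2)^2}.$$
They have no zeros, and $SL_2(\mathbb Z)$ permutes the three functions $\rho^{1/4}|\theta_j(\tau)|$ (Rankin 1977, Chapter 7). If $\gamma\in SL_2(\mathbb Z)$ sends the reduced fraction $p/q$ to $\infty$, then $\mathrm{Im}\,\gamma\tau=\rho/|q\tau-p|^2$. When $p$ is even,
$$\rho^{1/4}|\theta_4(\tau)|=(\mathrm{Im}\,\gamma\tau)^{1/4}|\theta_2(\gamma\tau)| .$$

Let $Y=Y(\tau)=\max_\gamma\mathrm{Im}\,\gamma\tau$, which is at least $\sqrt3/2$. At a point of imaginary part $Y\ge\sqrt3/2$, the series give $|\theta_3|\asymp|\theta_4|\asymp1$ and $|\theta_2|\asymp e^{-\pi Y/4}$. Consequently
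$$|\theta(z)|\le C\rho^{-1/4}Y^{1/4},\qquad \max\{|\theta(z)|,|\theta(-z)|\}\ge c(1-|z|)^{-1/4}. \tag{12}$$

Directly from the series, $|\theta(z)|\le C(1-|z|)^{-1/2}$. For even $p$ coprime to $q\ge1$ we have the stronger bound
$$|\theta(-z)|\le C(1-|z|)^{-1/2}\exp\Bigl(-\frac{\pi\rho}{4|q\tau-p|^2}\Bigr). \tag{13}$$
This follows from the direct bound if $\rho/|q\tau-p|^2<1$. Otherwise it follows from the transformation law, since $\rho/|q\tau-p|^2\le1/\rho$.

Finally, the function $t(z)=\log\{\theta(z)/\theta(-z)\}$ satisfies
$$(1-|z|)\,|t'(z)|\le C\{1+|\mathrm{Re}\,t(z)|\}. \tag{14}$$
To see this, note that $\rho|dt/d\tau|$ is the length of the hyperbolic gradient of $\mathrm{Re}\,t$. Move $\tau$ to height $Y$, where $\mathrm{Re}\,t$ becomes $\log|\theta_j/\theta_k|$ for some $j\ne k$. If neither index is 2, the gradient is $O(Ye^{-\pi Y})$. If one index is 2, the gradient is $O(Y)$ and $|\mathrm{Re}\,t|\ge\pi Y/4-C$. This proves (14) for $\rho\le1$, and $t'$ is bounded for $\rho\ge1$.

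#### 2. *Proof of* (a)

Lemma 2 controls the bias under the constraints. Lemmas 3 and 4 show that the constraints cost nothing in variance.

**Lemma 2.** *Assume (5). There is an $L=L(\beta,d)$ such that any fixed, finitely supported distance weights satisfying (8), and also (9) when $d\ge5$, have $\sup_g|\mathbf g^T\mathbf D\mathbf g|=o(N^{d/2})$.*

*Proof.* Put $j_0=4$ if $d\ge5$, and $j_0=2$ otherwise. By (5), we can choose $\eta\in(0,1)$ so small that $\lambda=N^{1-\eta}$ satisfies
$$\lambda^{-2\beta}+\lambda^{-\beta}N^{-j_0}=o(N^{-d/2}).$$
Let $J=\lceil d/\eta\rceil$ and $L=J+d$.

Smooth $g$ at scale $1/\lambda$ with a smooth, compactly supported kernel having enough vanishing moments. This gives $g=g_0+r$ with
$$\|r\|_\infty\le C\lambda^{-\beta},\qquad\|\partial^\alpha g_0\|_\infty\le C_\alpha\max(1,\lambda^{|\alpha|-\beta}).$$
Clearly $|\mathbf r^T\mathbf D\mathbf r|\le CN^d\lambda^{-2\beta}$. It remains to bound the other two terms.

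*The smooth term.* We have $\mathbf g_0^T\mathbf D\mathbf g_0=-\frac12\sum_ha(h)\Phi(h)$, where
$$\Phi(h)=\sum_{x,\,x+h\in\Lambda}\{g_0((x+h)/N)-g_0(x/N)\}^2 .$$
Suppose first that all $h_i\ge0$. Write each sum over $1\le x_i\le N-h_i$ as the full sum minus the sum over $x_i=N-u_i$, $0\le u_i<h_i$. Expand the summand to degree $J$ in $h$ and the $u_i$. The remainder is $O\{(\lambda/N)^{J+1}\}=O(N^{-d})$.

A sum $\sum_{0\le u_i<h_i}u_i^s$ is a polynomial of degree $s+1$ in $h_i$. Hence, on the part of the support of $a$ in this closed orthant, $\Phi$ is a polynomial of degree at most $L$, plus $O(1)$. By reflection, the same holds in each closed orthant. The average of $\Phi$ over all sign changes of $h$ is therefore a polynomial in $|h_1|,\dots,|h_d|$ of degree at most $L$, plus $O(1)$. Condition (8) gives $\mathbf g_0^T\mathbf D\mathbf g_0=O(1)$.

*The cross term.* Taylor expansion gives
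$$(\mathbf D\mathbf g_0)(x)=\sum_{1\le|\alpha|\le J}\frac{\partial^\alpha g_0(x/N)}{\alpha!\,N^{|\alpha|}}\,\mu_\alpha(x)+O(N^{-d}),\qquad \mu_\alpha(x)=\sum_{h:\,x+h\in\Lambda}a(h)h^\alpha .$$
Suppose that exactly $j$ coordinates of $x$ are within the bandwidth of the boundary. There are $O(N^{d-j})$ such points. The range of $h$ is restricted only in those $j$ coordinates.

If $j=0$, then $\mu_\alpha(x)=0$ by symmetry and (8). Now let $d\ge5$, $j\ge1$ and $j+|\alpha|\le3$. If $h^\alpha$ is odd in an unrestricted coordinate, then $\mu_\alpha(x)=0$ by symmetry. Otherwise at least $d-2$ coordinates are unrestricted and absent from $h^\alpha$. Summing over $d-2$ of them gives zero by (9), because the remaining two contribute a sum of two squares to $|h|^2$.

Thus, for every $d$, only terms with $j+|\alpha|\ge j_0$ survive. Since $N^{-|\alpha|}|\partial^\alpha g_0|\le C\max(N^{-|\alpha|},\lambda^{-\beta})$, we get
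$$\|\mathbf D\mathbf g_0\|_1\le CN^d(N^{-j_0}+\lambda^{-\beta})+C.$$
Multiplying by $\|r\|_\infty$ bounds the cross term by $o(N^{d/2})$. ∎

For the next lemma, let $V(z)$ be the vector of pairs $(\psi_s(z),\psi_s(-z))$, $0\le s\le L$. Give both members of the $s$th pair weight $s$. For $\tau_0$ in the upper half-plane and $M$ a positive multiple of 8, put
$$z_M=\exp\{\pi\mathrm i(-1/M+4\tau_0/M^2)\}.$$
The limit used in the proof is a form of the classical transformation of theta sums (Hardy and Littlewood 1914).

**Lemma 3.** *For each $\tau_0$ we have $\theta(\pm z_M)=O(M^{1/2})$. Let $R$ be a homogeneous polynomial of degree $e$. If $R\{V(z_M)\}=o(M^{e/2})$ for every $\tau_0$, then $R\{V(z)\}\equiv0$.*

*Proof.* Let
$$P(t)=\sum_{k\in\mathbb Z}|2(t+k)|^s\exp\{4\pi\mathrm i\tau_0(t+k)^2\}.$$
This function is periodic and Lipschitz, so its Fourier coefficients $\hat P(\xi)$ are absolutely summable. Grouping $v$ by its residue modulo $M$ gives
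$$\psi_s(\pm z_M)=(M/2)^s\sum_{r=0}^{M-1}(\pm1)^re^{-\pi\mathrm ir^2/M}P(r/M).$$
Insert the Fourier series, complete the square, and use the Gauss sum $\sum_{r=0}^{M-1}e^{-\pi\mathrm ir^2/M}=e^{-\pi\mathrm i/4}M^{1/2}$. Since $8\mid M$, this yields
$$\psi_s(\pm z_M)=e^{-\pi\mathrm i/4}M^{1/2}(M/2)^s\sum_\xi(\pm1)^\xi\hat P(\xi)e^{\pi\mathrm i\xi^2/M}.$$

The last sum tends to $P(0)$ for the upper sign and to $P(1/2)$ for the lower sign. These limits are $\{\psi_s(z_0)\pm\psi_s(-z_0)\}/2$, where $z_0=e^{\pi\mathrm i\tau_0}$. Thus the normalized vector $V(z_M)$ tends to $HV(z_0)$, where $H$ acts on each pair by
$$(u,u')\mapsto\{(u+u')/2,\ (u-u')/2\}.$$
Note that $H^2$ is half the identity. The case $s=0$ proves the first assertion.

Split $R$ into parts $R_S$ of weight $S$. Suppose that some $R_S\{V(z)\}$ is not identically zero, and take the largest such $S$. Then
$$R\{V(z_M)\}=c_0M^{e/2+S}\bigl[R_S\{HV(z_0)\}+o(1)\bigr],\qquad c_0\ne0 .$$
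The hypothesis forces $R_S\{HV(z_0)\}=0$ for all $z_0\ne0$ in the disc. Apply this identity at the points $z_M$ themselves, normalize, and let $M\to\infty$. We obtain $R_S\{H^2V(z_0)\}=0$, and hence $R_S\{V(z_0)\}=0$ for all such $z_0$. This is a contradiction. ∎

**Lemma 4.** *For every $L$, the finitely supported radial functions satisfying (8), and also (9) when $d\ge5$, are dense among the radial functions in $\ell^2(\mathbb Z^d)$.*

*Proof.* Let $u(h)=u_{|h|^2}$ be square summable and orthogonal to all of them. Put $G_k=r_d(k)u_k$, so that $\langle a,G\rangle=0$ for every such $a$. We must show that $G=0$.

Apply the Cauchy–Schwarz inequality to the tail of the series for $G$, and use $\sum_kr_d(k)|z|^{2k}=O(\rho^{-d/2})$. This gives $G(z)=o(\rho^{-d/4})$ uniformly as $\rho\to0$. In particular,
$$G(\mathrm i^lz_M)=o(M^{d/2}),\qquad l=0,1,2,3. \tag{15}$$

If $d\le4$, then $G$ is annihilated by every finitely supported functional that annihilates the finite-dimensional space $W$. So $G\in W$, and Lemma 3 with (15) gives $G=0$.

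Now let $d\ge5$. For $k\equiv3\pmod4$, consider the functional that takes a power series $f$ to the coefficient of $z^k$ in $f/\theta^{d-2}$. It is finitely supported and satisfies (9). On the span of these functionals, the linear form $a\mapsto\langle a,G\rangle$ vanishes whenever $a$ annihilates $W$. Since $W$ has finite dimension, the form agrees on this span with $a\mapsto\langle a,w\rangle$ for some $w\in W$.

Therefore $(G-w)/\theta^{d-2}$ has no terms with exponent congruent to 3 modulo 4. Equivalently,
$$\sum_{l=0}^3\mathrm i^l\frac{G(\mathrm i^lz)}{\theta(\mathrm i^lz)^{d-2}}=\sum_{l=0}^3\mathrm i^l\frac{w(\mathrm i^lz)}{\theta(\mathrm i^lz)^{d-2}} . \tag{16}$$

Squares are congruent to 0 or 1 modulo 4, so
$$\psi_s(\mathrm i^lz)=\tfrac12\{\psi_s(z)+\psi_s(-z)\}+\tfrac12\mathrm i^l\{\psi_s(z)-\psi_s(-z)\}. \tag{17}$$
Multiply (16) by $\prod_l\theta(\mathrm i^lz)^{d-2}$. By (17), the right side becomes a homogeneous polynomial in $V(z)$ of degree $4d-6$. At $z_M$, the left side becomes $o(M^{d/2+3(d-2)/2})=o(M^{2d-3})$. Lemma 3 shows that both sides of (16) vanish identically.

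Put $F=G/\theta^{d-2}$, so that $\sum_l\mathrm i^lF(\mathrm i^lz)=0$. By (17), any two of the four numbers $\theta(\mathrm i^lz)$ determine $\theta(z)$ and $\theta(-z)$ linearly. By (12), at least three of the four therefore have modulus at least $c\rho^{-1/4}$ when $\rho<1/2$. At these three points, $|F|^2\le C\rho^{d/2-1}|G|^2$. The value of $F$ at the fourth point is bounded by the sum of the other three moduli. Hence
$$\sum_l|F(\mathrm i^lz)|^2\le C\rho^{d/2-1}\sum_l|G(\mathrm i^lz)|^2 .$$
By (11), $\iint|F|^2\rho^{-1}<\infty$. But this integral equals
$$2\sum_k|F_k|^2\int_0^{1/2}e^{-2\pi k\rho}\,\frac{d\rho}{\rho},$$
and each of these integrals diverges. So $F=0$ and $G=0$. ∎

By Lemma 4, the minimum of $\|a-\delta\|$ in Section 2·2 tends to zero as $m\to\infty$. Lemma 2 and criterion (E) now prove (a). ∎

#### 3. *Proof of* (b)

Lemma 5 extracts the boundary conditions from the bias. Lemmas 6 and 7 construct a power series that contradicts them.

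We use the following fact. For small $c$, any array on $\Lambda$ bounded by $cN^{-\beta}$ is interpolated by a function in $\frac12\mathcal G_\beta$, built from disjoint bumps. Averaging over independent random signs shows that every estimator (2) has maximal absolute bias
$$B\ge cN^{-2\beta}. \tag{18}$$

**Lemma 5.** *Let $a$ be invariant under sign changes and permutations of the coordinates. Suppose that it sums to zero and vanishes outside $[-m,m]^d$, where $1\le m\le N/4$. For $1\le j\le d$, put $A_j(u)=\sum_{v\in\mathbb Z^{d-j}}a(u,v)$. Then*
$$\sup_{g\in\mathcal G_\beta}|\mathbf g^T\mathbf D\mathbf g|\ge cN^{d-j-1-\beta}\sum_{u\in\mathbb Z^j}(1+|u|)\,|A_j(u)|,$$
*where $c$ depends only on $d$, $\beta$ and $K$.*

*Proof.* Let $f(x)=x_1$. Apply polarization to the two arrays $cf/N\pm cN^{-\beta}\,\mathrm{sign}(\mathbf Df)$, both of which come from $\mathcal G_\beta$. This gives
$$\sup_g|\mathbf g^T\mathbf D\mathbf g|\ge cN^{-1-\beta}\|\mathbf Df\|_1 .$$
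Take $x_1,\dots,x_j\in[1,m+1]$ and the other coordinates in $[m+1,N-m]$. There are at least $(N/2)^{d-j}$ choices of the latter. For each of them,
$$(\mathbf Df)(x)=U(x_1,\dots,x_j):=\sum_{u_i\ge1-x_i\ (i\le j)}u_1A_j(u).$$

Let $\phi$ be an even or odd function on $\mathbb Z$ that vanishes outside $[-m,m]$, and put $S(x)=\sum_{u\ge1-x}\phi(u)$. Then $\phi(-x)=S(x+1)-S(x)$ for $1\le x\le m$. Also $\phi(0)$ equals $2S(1)-S(m+1)$ in the even case and zero in the odd case. Hence
$$\sum_u|\phi(u)|\le6\sum_{x=1}^{m+1}|S(x)| .$$

Applying this in each coordinate gives $\sum_u|u_1A_j(u)|\le6^j\sum|U|$. Permutation symmetry allows $|u_1|$ to be replaced by $|u|$, at the cost of a factor $j$. The term $u=0$ is controlled by the others, because $\sum_uA_j(u)=0$. ∎

The next proof solves a Bézout equation by the $\bar\partial$ method of Hörmander (1967). The idea of trading slow growth for exponential decay at boundary points is familiar from Korenblum (1975).

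**Lemma 6.** *For $0<\kappa\le1$ there is a holomorphic function $\chi$ on the unit disc such that $\chi-1$ is odd and*
$$|\chi(z)|\le C\kappa^{-2}(1-|z|)^{-\kappa/2}|\theta(-z)|^\kappa,$$
*where $C$ is an absolute constant.*

*Proof.* Put $b(z)=\theta(-z)^\kappa$ and $\tilde b(z)=\theta(z)^\kappa$, taking the branches equal to one at the origin. With $t$ as in (14), let
$$Q=\frac{|b|^2}{|b|^2+|\tilde b|^2}=\frac1{1+e^{2\kappa\,\mathrm{Re}\,t}} .$$
Then $Q(z)+Q(-z)=1$ and $\bar\partial Q=-\kappa\,\overline{t'}\,Q(1-Q)$. The function $f=\bar\partial Q/(b\tilde b)$ is smooth and even. By (12) and (14),
$$|f|\le\frac{\kappa|t'|e^{-\kappa|\mathrm{Re}\,t|}}{\max(|b|,|\tilde b|)^2}\le C(1-|z|)^{\kappa/2-1}.$$

Its Cauchy transform
$$u(z)=\frac1\pi\int_{|w|<1}\frac{f(w)}{z-w}\,dA(w)$$
is odd and satisfies $\bar\partial u=f$. Integrating over circles gives
$$|u(z)|\le C\int_0^1(1-r)^{\kappa/2-1}\Bigl(1+\log\frac1{|r-|z||}\Bigr)dr\le C\int_0^1s^{\kappa/2-1}\Bigl(1+\log\frac2s\Bigr)ds\le C\kappa^{-2},$$
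where the middle step uses decreasing rearrangement.

Set $\chi=2(Q-ub\tilde b)$. Then $\bar\partial\chi=0$ and $\chi(z)+\chi(-z)=2$. The stated bound follows from $Q\le|b|/\max(|b|,|\tilde b|)\le C|b|$ and $|\tilde b|\le C(1-|z|)^{-\kappa/2}$. ∎

**Lemma 7.** *There is a holomorphic function $F=\sum F_kz^k$ on the unit disc such that $F_0=1$, $F_k=0$ whenever $r_3(k)=0$, and*
$$|F(z)|\le C\rho^{-1/8}e^{-cY}\qquad(0<\rho\le1/2).$$

*Proof.* For $\nu\ge1$, put $\kappa_\nu=1/(32\nu^2)$ and $e_\nu=2\nu^2+1$. Let $\chi_\nu$ be given by Lemma 6 with $\kappa=\kappa_\nu$, and define
$$F(z)=\prod_{\nu\ge1}\chi_\nu\bigl(z^{2^{e_\nu}}\bigr).$$
Lemma 6 and the Schwarz lemma give
$$|\chi_\nu(w)|\le C\nu^4(1-|w|)^{-\kappa_\nu},\qquad |\chi_\nu(w)-1|\le C\nu^4|w|\quad(|w|\le1/2). \tag{19}$$
So the product converges locally uniformly, and $F_0=1$.

Each nonzero exponent in $F$ is a sum of odd multiples of distinct powers $2^{e_\nu}$. The exact power of 2 dividing it is therefore the smallest of these, and its exponent $e_\nu$ is odd. Such a number is not of the form $4^s(8t+7)$, so it is a sum of three squares.

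Let $I=\lceil\{\log_2(1/\rho)\}^{1/2}\rceil$. For $\nu>I$, the argument of $\chi_\nu$ has modulus at most $\exp(-2^{\nu^2})$. By (19), these factors have a bounded product. The factors with $\nu\le I$ contribute at most
$$(CI^4)^I\rho^{-\sum\kappa_\nu}\le C\rho^{-1/8},$$
since $\sum\kappa_\nu<1/16$ and $I\log I=o\{\log(1/\rho)\}$.

One of these factors is much smaller. Choose coprime $p,q$ with $Y=\rho/|q\tau-p|^2$. We may take $q\ge1$, because $Y>\rho$. Write $q=2^fq'$ with $q'$ odd, and let $\nu$ be the least index with $e_\nu>f$. Since $4^f\le q^2\le1/(\rho Y)\le2/\rho$, we have $\nu\le I$.

Apply (13) at $\tau'=2^{e_\nu}\tau$ with the reduced fraction $p'/q'$, where $p'=2^{e_\nu-f}p$ is even. Here
$$\frac{\mathrm{Im}\,\tau'}{|q'\tau'-p'|^2}=2^{2f-e_\nu}Y .$$
By Lemma 6, the first bound in (19) for this index gains the factor $\exp(-\frac\pi4\kappa_\nu2^{2f-e_\nu}Y)$.

If $\nu=1$, then $\kappa_\nu2^{2f-e_\nu}\ge1/256$. If $\nu\ge2$, then $f\ge e_{\nu-1}$, and
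$$\kappa_\nu2^{2f-e_\nu}\ge\frac{2^{2\nu^2-8\nu+5}}{32\nu^2}.$$
This is bounded below by a positive constant, so the gain is at most $e^{-cY}$. ∎

We can now prove (b). Scale the weights so that $\mathrm{tr}(\mathbf D)=n$. For normal errors,
$$n\,\mathrm{MSE}=2\sigma^4+\frac{2\sigma^4}{n}\|\mathbf D-\mathbf I\|_F^2+\frac{4\sigma^2}{n}\|\mathbf D\mathbf g\|^2+\frac1n(\mathbf g^T\mathbf D\mathbf g)^2 . \tag{20}$$
Suppose that (b) fails. Then, along a subsequence, there are weights with $\|\mathbf D-\mathbf I\|_F^2=o(n)$ and $\sup_g|\mathbf g^T\mathbf D\mathbf g|=o(N^{d/2})$. By (18) we must have $\beta>d/4$. Hence $\beta\le d/2-4$, and in particular $d\ge5$.

At least $(N/2)^d$ rows of $\mathbf D$ contain a full copy of $a$. Therefore
$$\|a-\delta\|^2=(a_0-1)^2+\sum_{k\ge1}r_d(k)a_k^2\to0 . \tag{21}$$
We have $A_3(u)=\langle a,z^{|u|^2}\theta^{d-3}\rangle$ and $d-4-\beta\ge d/2$. So Lemma 5 with $j=3$ gives
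$$\sum_kr_3(k)(1+k^{1/2})\,\bigl|\langle a,z^k\theta^{d-3}\rangle\bigr|\to0 . \tag{22}$$

Take $F$ from Lemma 7 and put $G=\theta^{d-3}F$. Cauchy's estimate gives $|F_k|\le C(1+k)^{1/8}$, and $F_k\ne0$ only if $r_3(k)\ge1$. Thus (22) implies that $\langle a,G\rangle\to0$.

On the other hand, (12) and Lemma 7 give
$$|G|^2\rho^{d/2-2}\le C\rho^{-(d-3)/2-1/4+d/2-2}\,Y^{(d-3)/2}e^{-2cY}\le C\rho^{-3/4}.$$
This is integrable, so $\sum_k|G_k|^2/r_d(k)<\infty$ by (11). The Cauchy–Schwarz inequality and (21) then give $\langle a,G\rangle\to G_0=1$. This contradiction proves (b). ∎

## Appendix 3

### Proof of Theorem 3

(a) Flatness gives $A_1(0)=a(0)\{1+O(1/m)\}$ and $|\mathrm{tr}(\mathbf D)|\le Cn|a(0)|$. The claim follows from Lemma 5 with $j=1$.

(b) Since $r_4(k)\ge1$ for all $k$, Lemma 5 with $j=4$ gives
$$\sup_g|\mathbf g^T\mathbf D\mathbf g|\ge cN^{d-5-\beta}\sum_{k=0}^{m^2}\bigl|\langle a,z^k\theta^{d-4}\rangle\bigr| .$$
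The map from $(a_k)_{k\le m^2}$ to $(\langle a,z^k\theta^{d-4}\rangle)_{k\le m^2}$ is triangular with unit diagonal. For fixed $m$, the sum is therefore at least $c\max_k|a_k|$. Since $|\mathrm{tr}(\mathbf D)|\le Cn\max_k|a_k|$, the claim follows. ∎

### Proof of Theorem 4

(a) Necessity follows from (18) and (20).

For sufficiency, rational independence implies that $\|h\|$ determines $(|h_1|,\dots,|h_d|)$. We may therefore take $a(h)=\prod_i\alpha(h_i)$, where $\alpha$ is an even, finitely supported sequence whose moments of order less than $2\ell$ vanish. Such sequences are dense among the even sequences in $\ell^2(\mathbb Z)$. Indeed, an even sequence orthogonal to all of them is a polynomial, and no nonzero polynomial is square summable. Hence $\|a-\delta\|$ can be made arbitrarily small.

The Fourier series of $\alpha$ is divisible by $|1-e^{\mathrm i\omega}|^{2\ell}$. Lemma 1 thus gives $\mathbf g^T\mathbf D\mathbf g=O(N^{d-2\beta}+1)$, which is $o(N^{d/2})$ when $\beta>d/4$. Now apply criterion (E).

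(b) Write $a(h)=a_{\|h\|}$ and $\vartheta(z)=\sum_vz^{|v|}=(1+z)/(1-z)$. Suppose that the weights are efficient, and scale them so that $\mathrm{tr}(\mathbf D)=n$. As in (21), we have $a_0\to1$ and $a_k\to0$ for each $k\ge1$.

When $\beta\le d/2-2$, Lemma 5 with $j=1$ gives $\langle a,z^k\vartheta^{d-1}\rangle\to0$ for every $k$. Since $(1+z)^{d-1}=(1-z)^{d-1}\vartheta^{d-1}$, it follows that $\langle a,(1+z)^{d-1}\rangle\to0$. But this quantity tends to one, which is a contradiction. ∎
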